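\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\xvec}{\boldsymbol}
\newcommand{\xmat}{\mathbf}
\newcommand{\vt}{\xvec{\vartheta}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Zero Returns in a Multivariate Spatiotemporal ARCH Model: Sharp Information Bounds Near Homoscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately the multivariate spatiotemporal ARCH model of Otto (2022) can be estimated when periods without transactions produce zero returns. We assume normal errors, sparse row-standardised weights and spatially constant levels, and let each price be recorded independently with probability $q$. At the homoscedastic point, we prove local asymptotic normality and compute the Fisher information exactly. As $q \to 0$, it is of order $q$ for volatility levels, $q^2$ for own ARCH effects and $q^3$ for the strength of spill-overs, but only $q^4\ln(1/q)$ for the direction of lagged cross-variable spill-overs. On a small fixed ball around this point, with $n$ locations, $T$ periods and at least two variables, the minimax mean squared error is of order $1/\{nTq^4\ln(e/q)\}$ whenever $q \geq \max(n^{-1/8}, 6/T)$. A moment estimator attains this rate. With one variable, the faster rate $1/(nTq^3)$ is attained.
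\end{abstract}

\noindent{\it Keywords:} Conditional heteroscedasticity, Fisher information, minimax lower bound, thin trading, zero returns

\section{Introduction}\label{sec:introduction}

Spatial ARCH models \citep{Otto18,Sato21} describe how risk spreads between neighbouring markets. \cite{Otto22} extended them to several variables and proposed a quasi-maximum-likelihood (QML) estimator based on log-squared returns. He reports that spatial interactions in the Berlin real-estate market are visible only for small regions and short periods. At such a resolution, however, there are regions and months without any sale. His theory excludes zeros (his Assumption 1). In his application, the last price is carried forward and the resulting zero return is replaced by a tiny random number. A model for the missing transactions is left for future work.

In this paper, we ask how well any extension to such data can perform. We use the non-trading scheme of \cite{Lo90}, in which each price is recorded with probability $q$ in each period. A non-zero recorded return is then the sum of all latent returns since the previous transaction. For normal errors, we find the exact Fisher information at the homoscedastic point. It separates four kinds of effects: (1) levels, with information of order $q$, (2) own temporal effects, of order $q^2$, (3) symmetric parts of spill-overs, of order $q^3$, and (4) the antisymmetric part of lagged cross-variable spill-overs, of order $q^4\ln(1/q)$. The last one tells which variable drives the risk of the other, and it exists only in the multivariate model. We show that it determines the minimax rate over a small fixed ball of parameters, provided $q \geq \max(n^{-1/8}, 6/T)$.

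The closest work on zeros concerns time series. \cite{Sucarrat18} showed that replacing zeros by small numbers biases log-GARCH estimates and proposed treating them as missing values, and \cite{Francq23} allowed for a non-stationary zero process. Related likelihood theory for spatiotemporal log-ARCH models \citep{Otto23} uses completely observed log-squared returns. The attenuation of return correlations in high-frequency data goes back to \cite{Epps79}, and the temporal aggregation of GARCH processes to \cite{Drost93}. Information under random or non-synchronous sampling has been derived for diffusions \citep{AitSahalia03,Ogihara15}. We are not aware of an earlier information bound or minimax rate for ARCH effects under thin trading, even for time series. Our proofs use the familiar principle that the observed score is the conditional expectation of the complete score (cf.\ \citealt{LeCam88}).

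Section \ref{sec:model} describes the model and the effect of replacing the zeros. Section \ref{sec:bounds} contains the bounds and an estimator that attains the rate. A numerical example follows in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Multivariate Spatiotemporal ARCH Model with Zero Returns}\label{sec:model}

\subsection{Model specification}

There are $p$ variables and $n$ locations, and a \emph{series} is a pair $v = (j,i)$ of a variable and a location. The latent log-returns form $n \times p$ matrices $\xmat{Y}_t$ with
\begin{equation*}
Y_{v,t} = h_{v,t}^{1/2}\varepsilon_{v,t}, \qquad \ln \xmat{H}_t = \xvec{1}_n \xvec{a}' + \xmat{W} \ln\xmat{Y}_t^{(2)} \xmat{\Psi} + \ln\xmat{Y}_{t-1}^{(2)} \xmat{\Pi},
\end{equation*}
where squares and logarithms act entrywise. The levels are constant across space, as in the simulations and the application of \cite{Otto22}. Let $\mu = E\ln\varepsilon_{v,t}^2$, $u_{v,t} = \ln\varepsilon_{v,t}^2 - \mu$ and $x_{v,t} = \ln Y_{v,t}^2 - \mu$. For row-standardised $\xmat{W}$, the vectorised model is
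\begin{equation}\label{eq:model}
\xvec{x}_t = \xvec{\eta}_t + \xvec{u}_t, \qquad \xvec{\eta}_t = \xvec{b} \otimes \xvec{1}_n + \xmat{B}_0\xvec{x}_t + \xmat{B}_1\xvec{x}_{t-1},
\end{equation}
with $\xmat{B}_0 = \xmat{\Psi}'\otimes\xmat{W}$, $\xmat{B}_1 = \xmat{\Pi}'\otimes\xmat{I}$ and $\xvec{b} = \xvec{a} + \mu(\xmat{\Psi}+\xmat{\Pi})'\xvec{1}_p$. The parameter is $\vt = (\xvec{b},\xmat{\Psi},\xmat{\Pi})$. The point $\vt = \xvec{0}$ is the homoscedastic model, in units that make the variances equal to one. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\xmat{M}^\pm = (\xmat{M}\pm\xmat{M}')/2$.

The price of series $v$ is recorded at time $t$ if $D_{v,t} = 1$ and not if $D_{v,t}=0$. For an interval $I = \{s+1,\ldots,s'\}$ with \emph{end dates} $s$ and $s'$, let
\begin{equation*}
Z_{v,I} = |I|^{-1/2}\sum_{t \in I} Y_{v,t}.
\end{equation*}
We call $I$ a \emph{spell} of $v$ if $s$ and $s'$ are consecutive transaction dates. The data $\mathcal{O}$ consist of all $D_{v,t}$, $0 \leq t \leq T$, and of $Z_{v,I}$ for all spells $I \subset \{1,\ldots,T\}$. Their distribution is denoted by $P_{\vt}$.

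\subsection{Assumptions and parameter space}

\begin{assumption}\label{ass:errors}
The errors $\varepsilon_{v,t}$ are independent and standard normal.
\end{assumption}

This is the leading case in \cite{Otto22}. Our lower bounds carry over to any class of error distributions that contains the normal one.

\begin{assumption}\label{ass:trades}
The indicators $D_{v,t}$ are independent of each other and of the errors, and $P(D_{v,t}=1) = q \in (0,1]$ is known.
\end{assumption}

Thus, a given interval of length $L$ is a spell with probability $f_L = q^2(1-q)^{L-1}$.

\begin{assumption}\label{ass:W}
The matrix $\xmat{W} = (w_{ii'})$ is non-negative with zero diagonal and unit row sums. Each row and each column has at most $n_0$ non-zero entries.
\end{assumption}

Row-standardised Rook's and Queen's contiguity matrices are examples. Below, $c$ and $C$ denote positive constants that depend only on $p$ and $n_0$.

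\begin{assumption}\label{ass:space}
The process is the stationary solution of \eqref{eq:model}, and $\vt \in \Theta = \{\|\vt\| \leq \rho_0\}$ for a sufficiently small $\rho_0 = \rho_0(p,n_0) > 0$.
\end{assumption}

The radius does not depend on $n$, $T$ or $q$. Lower bounds on $\Theta$ also hold on every larger parameter space. The last assumption is used only for limit statements.

\begin{assumption}\label{ass:asy}
The probability $q$ is fixed, $T \to \infty$, $n = n(T)$ is non-decreasing, and $\|\xmat{W}^\pm\|^2/n \to w_\pm$.
\end{assumption}

Assumption \ref{ass:W} gives $w_+ \geq 1/(2n_0)$ and $w_+ + w_- \leq 1$. For contiguity weights on growing square grids, only the boundary is asymmetric, so that $w_- = 0$.

\subsection{Replacing zeros by small numbers}

Suppose that each zero return is replaced by $\delta$ times a standard normal draw; \cite{Otto22} takes $\delta = 10^{-4}$. Let $(\hat{\xmat{\Psi}}_\delta,\hat{\xmat{\Pi}}_\delta)$ be the Gaussian QML estimator with known error variance, computed from the resulting log-squares for $t = 0,\ldots,T$. The $p$ levels are free, and $(\xmat{\Psi},\xmat{\Pi})$ ranges over a fixed compact set on which $\xmat{I}-\xmat{B}_0$ is invertible. The following is a spatial counterpart of the bias found by \cite{Sucarrat18}.

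\begin{proposition}\label{prop:impute}
Let Assumption \ref{ass:W} hold. Suppose that the sequences $(D_{v,t})_t$ are i.i.d.\ across series, stationary and non-degenerate with first-order autocorrelation $\phi$, and that the compact set contains $(\xmat{0},\phi\xmat{I})$. Whatever the non-zero returns are,
\begin{equation*}
\limsup_{\delta \to 0}\big(\|\hat{\xmat{\Psi}}_\delta\| + \|\hat{\xmat{\Pi}}_\delta - \phi\xmat{I}\|\big) \overset{p}{\to} 0 \qquad \text{as } n \to \infty.
\end{equation*}
\end{proposition}

In this limit, the estimator erases all spill-overs and reports the persistence of trading as a temporal ARCH effect. We therefore turn to arbitrary estimators.

\section{Information Bounds}\label{sec:bounds}

\subsection{Exact Fisher information}

Let $\gamma_k = 4^k\{(k-1)!\}^2/(2k)!$, so that $\sum_{k\geq1}\gamma_k z^{2k} = 2\arcsin^2 z$. For $L \geq 1$, define
\begin{equation*}
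\nu_L = 2\arcsin^2\Big(\frac1L\Big) - \frac{2}{L^2}, \qquad \omega_L = \frac{(L-1)^2}{4L^2}\sum_{k \geq 1}\frac{(2k+1)(2k+2)\gamma_k}{L^{2k}},
\end{equation*}
with $\omega_1 = 0$. Note that $\nu_L = O(L^{-4})$ and $\omega_L = O(L^{-2})$. For $d \in \mathbb{Z}$ and $l \in \{0,1\}$, let
\begin{align*}
r(d) &= \sum_{L} f_L (L-|d|)_+ \frac{2}{L^2}, \qquad s(d) = \sum_{L} f_L (L-|d|)_+ \nu_L, \\
J_l^\pm &= \frac14\sum_{d}\Big[r(d)s(d) + \frac12\{r(d+l) \pm r(d-l)\}^2\Big], \\
J_\circ &= \sum_L f_L\omega_L + \frac1q \Big(\sum_L \frac{f_L}{L^2}\Big)\Big(\sum_L f_L\arcsin^2\frac1L\Big).
\end{align*}
The information per location and period is the positive definite quadratic form
\begin{align}
\mathcal{I}(\vt) = {} & \frac q2\|\xvec{b}\|^2 + J_\circ\sum_j\pi_{jj}^2 + J_1^+\sum_{j \neq k}(\pi_{jk}^+)^2 + J_1^-\|\xmat{\Pi}^-\|^2 \nonumber\\
& + (w_+J_0^+ + w_-J_0^-)\|\xmat{\Psi}^+\|^2 + (w_+J_0^- + w_-J_0^+)\|\xmat{\Psi}^-\|^2 . \label{eq:info}
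\end{align}

\begin{theorem}\label{th:lan}
(a) Under Assumptions \ref{ass:errors}--\ref{ass:asy}, for every fixed $\vt \in \mathbb{R}^{p+2p^2}$ and under $P_{\xvec{0}}$,
\begin{equation*}
\ln\frac{dP_{\vt/\sqrt{nT}}}{dP_{\xvec{0}}} = \frac{\hat S(\vt)}{\sqrt{nT}} - \frac12\mathcal{I}(\vt) + o_p(1), \qquad \frac{\hat S(\vt)}{\sqrt{nT}} \overset{d}{\to} N(0,\mathcal{I}(\vt)),
\end{equation*}
where the score $\hat S(\vt)$, given in \eqref{eq:score}, is linear in $\vt$.

(b) As $q \to 0$, for $l \in \{0,1\}$,
\begin{equation*}
J_\circ \sim K_\circ\, q^2, \qquad J_l^+ \sim \frac43(4\ln2-1)\,q^3, \qquad J_l^- \sim K q^4\ln\frac1q,
\end{equation*}
where $K_\circ = \sum_L\omega_L \approx 2.10$ and $K = \sum_L\{L^2\arcsin^2(1/L)-1\} \approx 1.70$. Moreover, $J_l^+ \leq Cq^3$ and $J_l^- \leq Cq^4\ln(e/q)$ for all $q \in (0,1]$.
\end{theorem}

Identify $\mathcal{I}$ with its matrix and $\hat S$ with its vector of coefficients. By the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vdVW96}, every estimator $\hat\tau$ of a linear combination $\xvec{z}'\vt$ satisfies
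\begin{equation}\label{eq:lam}
\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{\|\vt\|\leq M/\sqrt{nT}} nT\,E_{\vt}(\hat\tau-\xvec{z}'\vt)^2 \geq \xvec{z}'\mathcal{I}^{-1}\xvec{z}.
\end{equation}
By Le Cam's third lemma, $\sqrt{nT}\{\mathcal{I}^{-1}\hat S/(nT) - \vt_T\}$ has the limit $N(\xvec{0},\mathcal{I}^{-1})$ under each sequence $\vt_T = \vt/\sqrt{nT}$. Thus, the covariance bound is attained locally.

The orders have an informal explanation. In a long spell, the information is carried mainly by the squared total return, and a covariance of two squares is the same for either direction of a spill-over. The direction shows up when a short spell of the sending series lies inside a spell of the receiving series. If the latter has length $L \leq 1/q$, this occurs with frequency of order $q^4L$ and carries information of order $L^{-2}$. Summing over $L$ gives the logarithm. When $w_-=0$, the same order applies to the direction $\xmat{\Psi}^-$ of the spatial cross-variable effects.

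One might instead keep only the one-period returns and treat all others as missing. The proof of part (a) then applies with all sums over spell lengths restricted to $L=1$. The information becomes $q^2/2$ for levels, $\pi^2q^3/4$ for own effects, and $q^4$ times its complete-data value for all spill-overs. Hence, this loses an unbounded factor for every kind of effect as $q \to 0$.

\subsection{Minimax rates}

Let $\mathcal{R} = \inf_{\hat{\vt}}\sup_{\vt\in\Theta}E_{\vt}\|\hat{\vt}-\vt\|^2$, where the infimum is over all estimators based on $\mathcal{O}$. Parts (a) and (b) of the next result hold in finite samples, so $q$ may depend on $n$ and $T$.

\begin{theorem}\label{th:minimax}
Let Assumptions \ref{ass:errors}--\ref{ass:space} hold.

(a) If $qT \geq 6$, then $\mathcal{R} \leq C/(nTq^3)$ for $p=1$, and $\mathcal{R} \leq C/\{nTq^4\ln(e/q)\}$ for $p \geq 2$.

(b) If $p \geq 2$ and $nq^8 \geq 1$, then $\mathcal{R} \geq c/\{nTq^4\ln(e/q)\}$.

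(c) If $p = 1$ and Assumption \ref{ass:asy} holds, then $\liminf nT\mathcal{R} \geq c/q^3$.
\end{theorem}

The estimator behind part (a) combines inverse probability weights \citep{Parzen63} with overlapping intervals (cf.\ \citealt{Hayashi05}). For an interval $I \subset \{1,\ldots,T\}$ with end dates $s,s'$, let $\Delta_{v,I} = q^{-2}D_{v,s}D_{v,s'}$. Note that $Z_{v,I}$ is known whenever $\Delta_{v,I}\neq0$. Let $\He_k$ be the monic Hermite polynomials, let $m = \lfloor 1/q\rfloor$ and, for $m < t \leq T-m$, put
\begin{equation*}
X_{v,t} = \sum_{I \ni t,\ |I| \leq m}\Delta_{v,I}\frac{Z_{v,I}^2}{|I|}, \qquad V_{v,t} = \Delta_{v,\{t\}}\He_4(Y_{v,t}).
\end{equation*}
The definition of $V_{v,t}$ is also used for $t = m$. With $\widehat{\Cov}$ denoting the sample covariance over these $T' = T-2m$ dates (divisor $T'$), we use one statistic for each parameter:
\begin{itemize}
\item for $b_j$, the average of $\Delta_{v,\{t\}}\He_2(Y_{v,t})$ over $t$ and $v = (j,i)$, $i = 1,\ldots,n$;
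\item for $\pi_{jj}$, the corresponding average of $\Delta_{v,\{t-1,t\}}\He_4(Z_{v,\{t-1,t\}})$;
\item for $\pi_{kj}$ with $k \neq j$, the statistic $n^{-1}\sum_i\widehat{\Cov}(X_{(j,i),t},V_{(k,i),t-1})$;
\item for $\psi_{kj}$, the statistic $n^{-1}\sum_{i,i':\,w_{ii'}>0}\widehat{\Cov}(X_{(j,i),t},V_{(k,i'),t})$, with $V$ replaced by $X$ if $p=1$.
\end{itemize}
Divide each statistic by the derivative at $\xvec{0}$ of its expectation with respect to its own parameter, and collect the results in a vector $\xvec{M}$. The estimator minimises $\|\xvec{M}-E_{\vt}\xvec{M}\|$ over $\Theta$. The expectations are explicit by \eqref{eq:moments}.

\section{Numerical Example}\label{sec:example}

Take the dimensions of the Berlin data, $n = 190$ and $T = 156$, and two property types. The asymptotic standard errors implied by \eqref{eq:info} for $\pi_{12}\pm\pi_{21}$ are $\{2/(nTJ_1^\pm)\}^{1/2}$. With complete data, $J_1^\pm = \pi^2/4$, and both are about $0.005$. For a hypothetical $q = 0.1$, the series give $J_1^+ \approx 2.1\cdot10^{-3}$ and $J_1^- \approx 8.2\cdot10^{-4}$. The standard errors rise to about $0.18$ for the sum and $0.29$ for the difference. With one-period returns alone, both would be $0.52$. These are first-order approximations at the homoscedastic point and not a re-analysis of the data.

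\section{Summary and Conclusion}\label{sec:conclusion}

We have shown how far estimation in the multivariate spatiotemporal ARCH model can be extended to markets with missing transactions. For normal errors, independent trading and weak ARCH effects, the effective sample size of the multivariate model is $nTq^4\ln(e/q)$ when $q \geq \max(n^{-1/8},6/T)$, although about $nTq$ prices per variable are recorded.

Several questions remain open. We have not computed the information at parameters with strong persistence, nor the minimax rate for smaller $q$. Moreover, our estimator uses the normality of the errors and the independence of trading. Transactions that depend on the volatility would require a different analysis.

\section*{Appendix}

\begin{appendix}

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:impute}]
With $z_{v,t} = 1-D_{v,t}$, the log-squares are $\xvec{x}^\delta = \ln(\delta^2)\xvec{z}+\xvec{x}^1$. Up to a constant, the profile quasi-log-likelihood is $T\ln|\det(\xmat{I}-\xmat{B}_0)| - Q(\xvec{x}^\delta)/(2\sigma_u^2)$, where
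\begin{equation*}
Q(\xvec{x}) = \min_{\xvec{b}}\sum_{t=1}^T\|(\xmat{I}-\xmat{B}_0)\xvec{x}_t-\xmat{B}_1\xvec{x}_{t-1}-\xvec{b}\otimes\xvec{1}_n\|^2 .
\end{equation*}
Since $Q$ is a quadratic form in $\xvec{x}$, we have $Q(\xvec{x}^\delta)/\ln^2(\delta^2)\to Q(\xvec{z})$ uniformly in $(\xmat{\Psi},\xmat{\Pi})$. Hence, every limit point of the estimator as $\delta \to 0$ minimises $Q(\xvec{z})$. The coefficients of the polynomial $Q(\xvec{z})/(nT)$ are sample covariances of bounded variables, and each location is dependent on boundedly many others. By Chebyshev's inequality, $\xmat{W}\xvec{1}_n=\xvec{1}_n$ and $\tr\,\xmat{W}=0$,
\begin{equation*}
\frac{Q(\xvec{z})}{nT} = \Var(D_{v,t})\Big\{p(1-\phi^2)+\|\xmat{\Pi}-\phi\xmat{I}\|^2+\frac{\|\xmat{W}\|^2}{n}\|\xmat{\Psi}\|^2\Big\}+o_p(1)
\end{equation*}
uniformly. The claim follows because $\|\xmat{W}\|^2 \geq n/n_0$.
\end{proof}

From now on, Assumptions \ref{ass:errors}--\ref{ass:space} hold, Greek indices $\alpha = (v,t)$ run over series and dates, and $\|\cdot\|_k$ is the $L^k$ norm. Write \eqref{eq:model} as $x_\alpha = b_\alpha+(\mathcal{B}x)_\alpha+u_\alpha$. The matrix $\mathcal{B}$ has zero diagonal. For a multiset $A$ of indices, let $Y_A^2 = \prod_{\alpha\in A}Y_\alpha^2$.

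\begin{lemma}\label{lemma:moments}
For small $\rho_0$, there is a symmetric non-negative matrix $\Gamma$ with row sums at most $C$ such that the following holds on $\Theta$.
\begin{enumerate}
\item[(i)] For $|A|\leq8$, $E_{\vt}Y_A^2$ and its first two derivatives are bounded by $C$.
\item[(ii)] For $|A|,|A'|\leq4$, $\Cov_{\vt}(Y_A^2,Y_{A'}^2)$ and its first two derivatives are bounded by $C\sum_{\alpha\in A,\alpha'\in A'}\Gamma_{\alpha\alpha'}$. Consequently, for real coefficients $\chi_A$,
\begin{equation}\label{eq:polyvar}
\Var_{\vt}\Big(\sum_{|A|\leq4}\chi_AY_A^2\Big) \leq C\sum_\alpha\Big(\sum_{A\ni\alpha}|\chi_A|\Big)^2 .
\end{equation}
\item[(iii)] For $\alpha\neq\alpha'$ and up to $O(\|\vt\|^2)$, we have $E\He_2(Y_\alpha)=b_\alpha$, $E\He_4(Y_\alpha)=0$,
\begin{equation*}
\Cov(Y_\alpha^2,Y_{\alpha'}^2)=2\mathcal{B}_{\alpha\alpha'}+2\mathcal{B}_{\alpha'\alpha}, \qquad \Cov(Y_\alpha^2,\He_4(Y_{\alpha'}))=-4\mathcal{B}_{\alpha\alpha'} .
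\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar{\mathcal{B}}$ be the matrix $\mathcal{B}$ when all entries of $\xmat{\Psi}$ and $\xmat{\Pi}$ equal $\rho_1$, and let $\bar{\mathcal{G}} = \sum_{k\geq0}\bar{\mathcal{B}}^k$. Choose $\rho_1 = \rho_1(p,n_0)$ so that the row and column sums of $\bar{\mathcal{G}}-\xmat{I}$ are at most $1/32$, and let $\rho_0\leq\rho_1/2$. For complex $\vt$ with coordinates of modulus at most $\rho_1$, the matrix $\mathcal{G}=\sum_{k \geq 0}\mathcal{B}^k$ satisfies $|\mathcal{G}-\xmat{I}|\leq\bar{\mathcal{G}}-\xmat{I}$ entrywise. For real $\vt$, the stationary solution is $x=\mathcal{G}(b+u)$, so that
\begin{equation}\label{eq:moments}
E_{\vt}Y_A^2 = \exp\Big[|A|\mu+\sum_\beta\{s_\beta b_\beta+\mathcal{K}(s_\beta)\}\Big], \qquad s_\beta=\sum_{\alpha\in A}\mathcal{G}_{\alpha\beta}.
\end{equation}
Here, $\mathcal{K}(s)=\ln Ee^{su}$ is the cumulant function of a centred $\ln\chi_1^2$ variable. It is a log-gamma function at $s+1/2$ plus an affine term. Thus, it is holomorphic for $\mathrm{Re}\,s>-1/2$, with $\mathcal{K}(0)=\mathcal{K}'(0)=0$, $\mathcal{K}'(1)=2$ and $\mathcal{K}'(2)=8/3$. Since $\mathrm{Re}\,s_\beta\geq-|A|/32 \geq -1/4$ and $\sum_\beta|s_\beta|\leq9$, the right-hand side of \eqref{eq:moments} is bounded and holomorphic in $\vt$. Cauchy's estimates give (i).

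The covariance in (ii) equals $EY_A^2\,EY_{A'}^2\,(e^z-1)$, where
\begin{equation*}
z=\sum_\beta\{\mathcal{K}(s_\beta+s'_\beta)-\mathcal{K}(s_\beta)-\mathcal{K}(s'_\beta)\}, \qquad |z|\leq C\sum_\beta|s_\beta||s'_\beta| .
\end{equation*}
This gives the bound with $\Gamma=\bar{\mathcal{G}}\bar{\mathcal{G}}'$ for complex $\vt$, and hence for the derivatives. Inequality \eqref{eq:polyvar} follows because $\Gamma$ has bounded operator norm.

Finally, to first order in $\vt$, we have $EY_\alpha^{2i}=(1+ib_\alpha)E\varepsilon^{2i}$. For the pair $Y_\alpha^{2i},Y_{\alpha'}^{2j}$, we have $z=i\mathcal{K}'(j)\mathcal{B}_{\alpha\alpha'}+j\mathcal{K}'(i)\mathcal{B}_{\alpha'\alpha}$. This gives the first covariance in (iii) and $\Cov(Y_\alpha^2,Y_{\alpha'}^4)=8\mathcal{B}_{\alpha\alpha'}+12\mathcal{B}_{\alpha'\alpha}$. Now use $\He_2(y)=y^2-1$ and $\He_4(y)=y^4-6y^2+3$.
\end{proof}

Let $\xi_\alpha=(\varepsilon_\alpha^2-1)/2$. We will see that the complete score at $\xvec{0}$ is
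\begin{equation*}
S(\vt)=\sum_{\alpha:\,1\leq t\leq T}\xi_\alpha\{b_\alpha+(\mathcal{B}u)_\alpha\}, \qquad \text{and we put } \hat S(\vt)=E_{\xvec{0}}\{S(\vt)\mid\mathcal{O}\}.
\end{equation*}

\begin{lemma}\label{lemma:score}
The quantity $\Var_{\xvec{0}}\hat S(\vt)/(nT)$ is at most \eqref{eq:info} with $w_\pm$ replaced by $\|\xmat{W}^\pm\|^2/n$. Under Assumption \ref{ass:asy}, it converges to $\mathcal{I}(\vt)$.
\end{lemma}

\begin{proof}
Differentiating $E\{|\varepsilon|^z\He_{2k}(\varepsilon)\}=z(z-2)\cdots(z-2k+2)E|\varepsilon|^z$ at $z=0$ gives
\begin{equation*}
u=\sum_{k\geq1}c_k\He_{2k}(\varepsilon), \qquad c_k=\frac{(-1)^{k-1}2^k(k-1)!}{(2k)!},
\end{equation*}
so that $c_1=1$ and $c_k^2(2k)!=\gamma_k$. For two different dates in a spell of length $L$ with normalised sum $Z$, the Hermite generating function yields
\begin{equation*}
E\{\He_i(\varepsilon_t)\He_j(\varepsilon_{t'})\mid Z\}=L^{-(i+j)/2}\He_{i+j}(Z).
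\end{equation*}
For $j=0$, this also holds when $L=1$. Regard each observed spell $I$ as a set of indices $\alpha$, write $L$ for its length and $j$ for its variable, and define
\begin{equation*}
e_I=\frac{\He_2(Z_I)}{L}, \quad g_I=\sum_{k\geq2}\frac{c_k\He_{2k}(Z_I)}{L^k}, \quad y_I=\frac{L-1}{2}\sum_{k\geq1}\frac{c_k\He_{2k+2}(Z_I)}{L^{k+1}},
\end{equation*}
with $y_I = 0$ if $L=1$. For $\alpha\in I$, we have $E(\xi_\alpha\mid\mathcal{O})=e_I/2$ and $E(u_\alpha\mid\mathcal{O})=e_I+g_I$. Different spells are conditionally independent, and errors outside the observed spells are independent of all other errors and of $\mathcal{O}$. With $\beta_{II'}=\sum_{\alpha\in I,\alpha'\in I'}\mathcal{B}_{\alpha\alpha'}$, we get
\begin{equation}\label{eq:score}
\hat S(\vt)=\sum_I\Big\{\frac{b_j}{2}\He_2(Z_I)+\pi_{jj}y_I\Big\}+\frac12\sum_{I\neq I'}\beta_{II'}e_I(e_{I'}+g_{I'}).
\end{equation}
Given $D$, the $Z_I$ are independent standard normal. The variables $\He_2(Z_I)$, $y_I$, $e_Ie_{I'}$ (unordered pairs) and $e_Ig_{I'}$ (ordered pairs) are centred and orthogonal, and $Ee_I^2=2/L^2$, $Eg_I^2=\nu_L$, $Ey_I^2=\omega_L$. Hence, $\Var(\hat S\mid D)$ equals
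\begin{equation*}
\sum_I\Big(\frac{b_j^2}{2}+\pi_{jj}^2\omega_L\Big)+\frac14\sum_{\{I,I'\}}\Big\{\frac{4(\beta_{II'}+\beta_{I'I})^2}{L^2L'^2}+\frac{2\beta_{II'}^2\nu_{L'}}{L^2}+\frac{2\beta_{I'I}^2\nu_L}{L'^2}\Big\}.
\end{equation*}
All terms are non-negative. A configuration of one or two intervals that spans $\ell$ dates has $(T-\ell+1)_+$ translates in $\{1,\ldots,T\}$. Thus, for each series or pair of series, the expected contribution divided by $T$ is bounded by, and converges to, the sum over configurations up to translation. We compute these sums.

Single spells contribute $qb_j^2/2+\pi_{jj}^2\sum_Lf_L\omega_L$. Two spells of the same series interact only if one, $I$, directly follows the other, $I'$. This has probability $f_Lf_{L'}/q$, and $\beta_{II'}=\pi_{jj}$, $\beta_{I'I}=0$. The resulting term $\pi_{jj}^2L^{-2}\arcsin^2(1/L')$ gives the second part of $J_\circ$.

Two different series $v,v'$ interact at one lag only, namely $l=1$ if they share a location and $l=0$ otherwise. Let $\beta=(\xmat{B}_l)_{vv'}$ and $\beta'=(\xmat{B}_l)_{v'v}$. In terms of dates, $\beta_{II'}=\beta|I\cap(I'+l)|$ and $\beta_{I'I}=\beta'|I\cap(I'-l)|$. Counting pairs of dates shows that
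\begin{equation*}
\sum_{t\in\mathbb{Z}}|I\cap(I'+t+l)|\,|I\cap(I'+t-l)|=\sum_d(L-|d+l|)_+(L'-|d-l|)_+ .
\end{equation*}
We use this for the cross term, and its case $l=0$ for the squares. The pair contributes
\begin{multline*}
\frac{\beta^2+\beta'^2}{4}\sum_d\{r(d)^2+r(d)s(d)\}+\frac{\beta\beta'}{2}\sum_dr(d+l)r(d-l)\\
=\frac{(\beta+\beta')^2}{2}J_l^++\frac{(\beta-\beta')^2}{2}J_l^- .
\end{multline*}
Summing over unordered pairs gives \eqref{eq:info}, because $\|\xmat{B}_0^\pm\|^2=\|\xmat{\Psi}^+\|^2\|\xmat{W}^\pm\|^2+\|\xmat{\Psi}^-\|^2\|\xmat{W}^\mp\|^2$.
\end{proof}

\begin{lemma}[\citealt{Ross11}, Section 3.2]\label{lemma:stein}
Let finitely many centred variables $\zeta_i$ have a dependency graph with degrees less than $k$, and let $\sigma^2=\Var\sum_i\zeta_i>0$. The Wasserstein distance between the law of $\sum_i\zeta_i/\sigma$ and $N(0,1)$ is at most an absolute constant times $k^2\sigma^{-3}\sum_iE|\zeta_i|^3+k^{3/2}\sigma^{-2}(\sum_iE\zeta_i^4)^{1/2}$.
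\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:lan}]
We first expand the complete likelihood, then pass to the observed data, and finally let $q\to0$. Write $N=nT$.

\emph{1. Complete data.} Take $D$, $(\xvec{u}_t)_{t\leq0}$ and $\xmat{Y}_1,\ldots,\xmat{Y}_T$ as the complete data. The laws of the first two and of the signs do not depend on the parameter. The density of $\ln\varepsilon^2$ is proportional to $\exp(x/2-e^x/2)$. Thus, the log-likelihood ratio against $\xvec{0}$ is
\begin{equation}\label{eq:LR}
\Lambda=T\ln\det(\xmat{I}-\xmat{B}_0)-\frac12\sum_\alpha\{\eta_\alpha+Y_\alpha^2(e^{-\eta_\alpha}-1)\}.
\end{equation}
In $\xvec{\eta}_1$, the vector $\xvec{x}_0$ is the function of the parameter and of $(\xvec{u}_t)_{t\leq0}$ given by $\mathcal{G}(b+u)$.

Evaluate \eqref{eq:LR} at $\vt/\sqrt N$, with $b$ and $\mathcal{B}$ scaled accordingly, under the null. Then $Y_\alpha=\varepsilon_\alpha$ and $\eta_\alpha=\eta_\alpha^0:=b_\alpha+(\mathcal{B}u)_\alpha$, except for an additional term of order $1/N$ in $L^4$ when $t=1$. These terms contribute $O_p(n/N)=o_p(1)$. Since $\|\eta_\alpha\|_4=O(N^{-1/2})$, we have $\max_\alpha|\eta_\alpha|=o_p(1)$ and $\sum_\alpha\varepsilon_\alpha^2|\eta_\alpha|^3=o_p(1)$. Taylor's formula and $\tr\,\xmat{B}_0=0$ give
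\begin{equation*}
\Lambda=S_N-\frac14\sum_\alpha\varepsilon_\alpha^2(\eta^0_\alpha)^2-\frac T2\tr\,\xmat{B}_0^2+o_p(1), \qquad S_N=\sum_\alpha\zeta_\alpha=\frac{S(\vt)}{\sqrt N},
\end{equation*}
where $\zeta_\alpha=\xi_\alpha\eta_\alpha^0$. Because $E\xi^2=1/2$ and $E\xi u=1$,
\begin{equation*}
\Var S_N=\frac12\sum_\alpha E(\eta_\alpha^0)^2+T\,\tr\,\xmat{B}_0^2=O(1).
\end{equation*}
It suffices to argue along subsequences on which $\Var S_N\to\sigma^2$. The summands have a dependency graph of bounded degree. Chebyshev's inequality and Lemma \ref{lemma:stein} give $\Lambda=S_N-\sigma^2/2+o_p(1)$ and $S_N\overset{d}{\to}N(0,\sigma^2)$. Here and below, a limit with variance zero needs only Chebyshev's inequality. Both $e^\Lambda$ and its weak limit have mean one, so $e^\Lambda$ is uniformly integrable. Local dependence also gives $\|S_N\|_4=O(1)$.

\emph{2. Observed data.} The observed likelihood ratio is $E_{\xvec{0}}(e^\Lambda\mid\mathcal{O})$. Divide the dates into consecutive blocks of $k_N=\lceil\ln^2N\rceil$. Whenever a series has no transaction in a full block, reveal its price at the end of the block, and call the enlarged data $\mathcal{O}^*$. Nothing is revealed outside an event that is determined by $D$ and has probability at most $2pN(1-q)^{k_N}\to0$. Outside this event, conditional expectations given $\mathcal{O}$ and $\mathcal{O}^*$ agree. We may therefore work with $\mathcal{O}^*$. By Lemma \ref{lemma:score} and the $L^4$ bound, $\hat S_N=E(S_N\mid\mathcal{O}^*)$ has variance tending to $\mathcal{I}(\vt)$.

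All spells now have length $O(k_N)$. Each $\zeta_\alpha$ involves boundedly many errors, and each error enters boundedly many $\zeta_\alpha$. Hence, given $\mathcal{O}^*$, the $\zeta_\alpha$ have a dependency graph of degree $O(k_N)$. Moreover, $E(\zeta_\alpha\mid\mathcal{O}^*)$ and $\Cov(\zeta_\alpha,S_N\mid\mathcal{O}^*)$ depend only on errors and indicators of boundedly many neighbouring series within $O(k_N)$ dates. These two families therefore have unconditional dependency graphs of degree $O(k_N)$.

Since $\|\zeta_\alpha\|_4=O(N^{-1/2})$, Lemma \ref{lemma:stein} gives $\hat S_N\overset{d}{\to}N(0,\mathcal{I}(\vt))$. Further, $\|\Cov(\zeta_\alpha,S_N\mid\mathcal{O}^*)\|_2=O(k_N/N)$. Thus, $\Var(S_N\mid\mathcal{O}^*)$ has variance $O(k_N^3/N)$ and converges in probability to $\sigma_*^2=\sigma^2-\mathcal{I}(\vt)$. By Lemma \ref{lemma:stein}, applied conditionally, the Wasserstein distance between the conditional law of $S_N-\hat S_N$ and $N(0,\sigma_*^2)$ tends to zero in probability. As $x\mapsto\min(e^x,M)$ is bounded and Lipschitz,
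\begin{equation*}
E\{\min(e^\Lambda,M)\mid\mathcal{O}^*\}=F_M(\hat S_N)+o_p(1), \qquad F_M(x)=E\min(e^{x+\sigma_*\varepsilon-\sigma^2/2},M).
\end{equation*}
As $M\to\infty$, $F_M(x)\to\exp\{x-\mathcal{I}(\vt)/2\}$ locally uniformly. Uniform integrability of $e^\Lambda$ and tightness of $\hat S_N$ complete the proof of (a).

\emph{3. Small $q$.} We have $f_L/q^2\uparrow1$, and the second term of $J_\circ$ is $O(q^3)$. Hence, $J_\circ\sim K_\circ q^2$. Next, $r$ is even and non-increasing in $|d|$, with
\begin{equation*}
r(0)=\frac{2q^2\ln(1/q)}{1-q}\leq2q^2\ln\frac eq, \qquad r(d)-r(d+1)=2\sum_{L>d}\frac{f_L}{L^2}\leq\frac{4q^2}{d+1}
\end{equation*}
for $d\geq0$ (and $r(0)=2$ at $q=1$). It follows that $\sum_d\{r(d+1)-r(d-1)\}^2\leq Cq^4$ and that $r(d)/r(0)\to1$ for each $d$. Also, $s(d)/q^2$ increases to $\sum_L(L-|d|)_+\nu_L$, whose sum over $d$ is $\sum_LL^2\nu_L=2K$. By dominated convergence, $\sum_dr(d)s(d)\sim4Kq^4\ln(1/q)$, and this sum never exceeds $4Kq^4\ln(e/q)$. This proves both claims on $J_l^-$.

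For $L\leq L'$, we have $\sum_d(L-|d|)_+(L'-|d|)_+=L^2L'-(L^3-L)/3$. With $L_0=\min(L,L')$ and $L_1=\max(L,L')$, this gives
\begin{equation*}
\sum_dr(d)^2=4q^4\sum_{L,L'}(1-q)^{L+L'-2}\Big(\frac1{L_1}-\frac{L_0-1/L_0}{3L_1^2}\Big)\leq8q^3 .
\end{equation*}
After division by $q^3$, this is a Riemann sum in $(x,y)=(qL,qL')$, dominated by the integrable function $Ce^{-x-y}/\max(x,y)$. Its limit is
\begin{equation*}
8\iint_{0<x<y}e^{-x-y}\Big(\frac1y-\frac{x}{3y^2}\Big)dx\,dy=8\int_0^1\frac{1-z/3}{1+z}\,dz=\frac83(4\ln2-1).
\end{equation*}
The claims on $J_l^+$ follow from $J_l^++J_l^-=\frac12\sum_d\{r(d)^2+r(d)s(d)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
Steps 1 to 3 prove (a), and Step 4 proves (b) and (c).

\emph{1. Conditional moments.} Let $\mathcal{M}$ be generated by all $|Y_\alpha|$. Given $\mathcal{M}$, the signs are independent and symmetric, so different series are independent. Let $\lambda_j=\sum_{L=j}^m1/L\leq\ln(em/j)$. Then $\sum_{j\leq m}\lambda_j^2\leq5m$ and $\lambda_1\geq\frac12\ln(e/q)$. The conditional means of $X$ and $V$ are
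\begin{equation*}
\bar X_{v,t}=\sum_dk(d)Y_{v,t+d}^2, \qquad \bar V_{v,t}=\He_4(Y_{v,t}), \qquad k(d)=\sum_{L\leq m}\frac{(L-|d|)_+}{L^2}.
\end{equation*}
The kernel vanishes for $|d|\geq m$, and $k(0)=\lambda_1$, $k(d)\leq\lambda_{|d|+1}$ and $\sum_dk(d)=m$. Hence, $m/2\leq\sum_dk(d)^2\leq10m$. Lemma \ref{lemma:moments}(i) and Khintchine's inequality give $\|\bar X_{v,t}\|_4\leq Cm$, $\|\bar V_{v,t}\|_4\leq C$ and $\|Z_{v,I}\|_8\leq C$.

Expand $E(X_{v,t}X_{v,t+d}\mid\mathcal{M})$ over pairs of intervals. If they share $i$ end dates, then $E\Delta_{v,I}\Delta_{v,I'}=q^{-i}$. In $L^2$, pairs with $i=2$ contribute at most $Cq^{-2}k(d)$, and pairs with $i=0$ at most $Cm^2$. The sum of $1/|I|$ over the intervals $I\ni t$ with a given end date is some $\lambda_j$, and each $j$ arises from two dates. By the Cauchy--Schwarz inequality, pairs with $i=1$ contribute at most $Cq^{-1}\sum_j\lambda_j^2$. Variables more than $2m$ dates apart are conditionally independent. Since $1/q\leq2m$, the conditional autocovariances of $X$ and $V$ at lag $d$ are bounded in $L^2$ by
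\begin{equation*}
\kappa_X(d)=Cm^2\{k(d)+1\}1_{\{|d|\leq2m\}}, \qquad \kappa_V(d)=Cm^21_{\{|d|\leq1\}} .
\end{equation*}

\emph{2. Variances.} Note that $T\geq6m$, so $T'\geq4m$ and $T'\geq 2T/3$. Each sample covariance is $G=\xvec{X}'\xmat{P}\xvec{V}/T'$ with $\xmat{P}=\xmat{I}-\xvec{1}\xvec{1}'/T'$, where the two vectors belong to different series. With their conditional covariance matrices $\xmat{K}_X$ and $\xmat{K}_V$,
\begin{equation*}
T'^2\Var(G\mid\mathcal{M})=\tr(\xmat{K}_X\xmat{P}\xmat{K}_V\xmat{P})+\bar{\xvec{V}}'\xmat{P}\xmat{K}_X\xmat{P}\bar{\xvec{V}}+\bar{\xvec{X}}'\xmat{P}\xmat{K}_V\xmat{P}\bar{\xvec{X}} .
\end{equation*}
Expanding $\xmat{P}$ and using H\"older's inequality, the expectation is at most $C$ times
\begin{equation*}
T\sum_d\kappa_X\kappa_V+\sum_d\kappa_X\sum_d\kappa_V+T\|\bar V\|_4^2\sum_d\kappa_X+T\|\bar X\|_4^2\sum_d\kappa_V .
\end{equation*}
This is at most $C(Tm^4\lambda_1+m^5+Tm^3+Tm^4)\leq CTm^4\lambda_1$. With $V$ replaced by $X$, it is at most $C(Tm^5+m^6)\leq CTm^5$. Each series enters boundedly many pairs. Thus, the expected conditional variance of each covariance statistic is at most $Cm^4\lambda_1/(nT)$, or $Cm^5/(nT)$ if $p=1$.

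The conditional mean of the statistic is a polynomial as in \eqref{eq:polyvar} in at most $npT$ variables. It has $\sum_{A\ni\alpha}|\chi_A|\leq Cm/(nT)$, or $Cm^2/(nT)$ if $p=1$. Its variance is at most $Cm^2/(nT)$, or $Cm^4/(nT)$, so the previous bounds also hold for the total variance.

In the statistics for $b_j$ and $\pi_{jj}$, the summands have second moments at most $Cq^{-2}$. They are conditionally independent across series and beyond lag two. Together with \eqref{eq:polyvar}, this gives variances at most $Cm^2/(nT)$.

\emph{3. Means.} By stationarity and $\xmat{P}\xvec{1}=\xvec{0}$, the sample covariance for series $v,v'$ and lag $l$ has
\begin{equation*}
E_{\vt}G=\sum_d\tilde k(d)\,\Cov_{\vt}\{Y_{v,d}^2,\He_4(Y_{v',-l})\}, \qquad \tilde k(d)=k(d)-\frac1{T'^2}\sum_{t,t'}k(d-t+t').
\end{equation*}
The subtracted term lies in $[0,m/T']\subset[0,1/4]$. Hence, $|\tilde k|\leq\lambda_1$ and $\tilde k(0)\geq\lambda_1/2$. By Lemma \ref{lemma:moments}(iii) and the unit row sums of $\xmat{W}$, the linear part of the expected statistic is $-4\tilde k(0)$ times its own parameter. By Lemma \ref{lemma:moments}(ii), its second derivatives are bounded by $C\lambda_1$.

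For $p=1$, replace $\He_4(Y)$ by $Y^2$ and $k$ by the convolution $k*k$. The latter has its maximum $\sum_d k(d)^2\in[m/2,10m]$ at zero, and the subtracted term is at most $m^2/T'\leq m/4$. The linear part is then $\psi_{11}$ times a factor of at least $m/2$, and the second derivatives are bounded by $Cm$.

The expected statistic for $b_j$ has linear part $b_j$. The one for $\pi_{jj}$ has linear part $3\pi_{jj}$, because
\begin{equation*}
E\{\He_4(Z_{v,\{1,2\}})\mid\mathcal{M}\}=\tfrac14\{\He_4(Y_{v,1})+6\He_2(Y_{v,1})\He_2(Y_{v,2})+\He_4(Y_{v,2})\}.
\end{equation*}
Both have bounded second derivatives.

After normalisation, $g(\vt)=E_{\vt}\xvec{M}$ therefore has Jacobian $\xmat{I}$ at zero and second derivatives bounded by $C$. Reducing $\rho_0$, we get $\|g(\vt)-g(\tilde{\vt})\|\geq\|\vt-\tilde{\vt}\|/2$ on $\Theta$. Hence, $\|\hat{\vt}-\vt\|\leq4\|\xvec{M}-g(\vt)\|$. By Step 2, the mean square of the right-hand side is at most $Cm^4/(nT\lambda_1)$, or $Cm^3/(nT)$ if $p=1$. This proves (a).

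\emph{4. Lower bounds.} Part (c) follows from \eqref{eq:lam} for $\psi_{11}$, since $w_+J_0^++w_-J_0^-\leq Cq^3$.

For (b), let $\vt_\tau=(\xvec{0},\xmat{0},\tau\xmat{\Omega})$, where $\xmat{\Omega}$ is antisymmetric with $\|\xmat{\Omega}\|=1$ and $0\leq\tau\leq\rho_0$. The locations are then i.i.d. Let $\Lambda_\tau$, $S$, $\hat S$ and $\mathcal{O}$ refer to a single location, with scores taken in the direction $\xmat{\Omega}$, and let dots denote derivatives in $\tau$. By \eqref{eq:LR}, under $\vt_\tau$,
\begin{equation*}
\dot\Lambda_\tau=\sum_\alpha\xi_\alpha\dot\eta_\alpha, \qquad \ddot\Lambda_\tau=\sum_\alpha\big(\xi_\alpha\ddot\eta_\alpha-\tfrac12\varepsilon_\alpha^2\dot\eta_\alpha^2\big).
\end{equation*}
Here, $\xvec{\eta}_t=\tau\xmat{\Omega}'\xvec{x}_{t-1}$ for $t\geq2$ and $\xvec{\eta}_1=\sum_{k\geq0}(\tau\xmat{\Omega}')^{k+1}\xvec{u}_{-k}$. Their derivatives depend only on the past and have bounded fourth moments. The inequalities of Burkholder and Minkowski give $\|\dot\Lambda_\tau\|_4^2+\|\ddot\Lambda_\tau\|_2\leq CT$ under $\vt_\tau$. For $R_\tau=e^{\Lambda_\tau/2}$, it follows that
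\begin{equation*}
E_{\xvec{0}}\ddot R_\tau^2=E_{\vt_\tau}\big(\ddot\Lambda_\tau/2+\dot\Lambda_\tau^2/4\big)^2\leq CT^2 .
\end{equation*}
By Taylor's formula, $\|R_\tau-1-\tau S/2\|_2\leq CT\tau^2$ under the null.

The square root of the observed likelihood ratio is $E_{\xvec{0}}(R_\tau^2\mid\mathcal{O})^{1/2}$. By the conditional Minkowski inequality, it is within $CT\tau^2$ in $L^2$ of
\begin{equation*}
\{1+\tau\hat S+\tau^2E_{\xvec{0}}(S^2\mid\mathcal{O})/4\}^{1/2}.
\end{equation*}
We have $|\sqrt{1+x}-1|\leq|x|$ for $x\geq-1$, $\|S\|_4^2\leq CT$, and $\|\hat S\|_2^2\leq TJ_1^-$ by Lemma \ref{lemma:score}. Thus, the Hellinger distance for one location is at most $\tau(TJ_1^-)^{1/2}+CT\tau^2$.

Let $\ell=q^4\ln(e/q)$ and $\tau=c(nT\ell)^{-1/2}$. The condition $nq^8\geq1$ gives $n\ell^2\geq1$, so $\tau\leq c\leq\rho_0$ for small $c$. Squared Hellinger distances are subadditive over independent locations. By Theorem \ref{th:lan}(b), the squared distance between $P_{\xvec{0}}$ and $P_{\vt_\tau}$ is at most
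\begin{equation*}
Cc^2+\frac{Cc^4}{n\ell^2}\leq\frac14
\end{equation*}
for small $c$. Their total variation distance is then at most $1/2$. Consequently, every estimator is at distance at least $\tau/2$ from the truth with probability at least $1/4$ under one of the two parameters. Hence, $\mathcal{R}\geq\tau^2/16$, which proves (b).
\end{proof}

\end{appendix}

\end{document}
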